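# How well can fewer samples than components project a mixture model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several samples drawn from the same $K$ components, with different mixing weights, can be used to find a low dimensional projection that preserves the distances between the component means. The Multi Sample Projection algorithm of Lee, Gilad-Bachrach and Caruana does this when the variances are merely bounded by $\sigma^2$, but in general it needs $K$ samples. We determine what is possible with $M<K$ samples. For random weights and $\log^2K\le M\le0.99K$, the smallest achievable additive error is $\Theta(\sigma K^{1/2}M^{-1/4})$. The separation needed to preserve all distances within a constant factor is
$$\sigma\max\{(K/M)^{1/2},\ K^{1/4}M^{-1/8}\},$$
up to a factor $O(\sqrt{\log(eK/M)})$. The lower bounds hold with unlimited data and known weights. The upper bounds hold with polynomially many points and unknown weights. We also show that the best possible choice of weights gives error $\Theta(\sigma\sqrt{K/M})$.

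## 1 Introduction

Many algorithms for mixture models begin by projecting the data to a low dimensional space in which the component means stay apart. Suppose we know only that the $K$ components have variance at most $\sigma^2$. Two extreme cases are then understood. With one sample and equal weights, PCA changes the distances between the means by $O(\sigma\sqrt K)$ [1]. With $K$ samples whose weight vectors are linearly independent, the Multi Sample Projection (MSP) algorithm of Lee, Gilad-Bachrach and Caruana [13] projects on the affine span of the sample means, and its error tends to zero as the samples grow.

With $M<K$ samples, the error of MSP can be arbitrarily large. In this work we ask how well any algorithm can do in that range. There are three answers.

(a) For random weights, the optimal error decays only as $M^{-1/4}$. Even $0.99K$ samples of infinite size leave an error of order $\sigma K^{1/4}$.

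(b) The separation at which dimension reduction becomes possible follows a different law, whose exponent changes at $M=K^{2/3}$. Below this separation, every algorithm can be forced to shrink some distance about as much as a random projection does.

(c) No choice of weights gives an error of smaller order than $\sigma\sqrt{K/M}$, and one simple choice attains it. Random weights are therefore worse than the best ones by a factor of order $M^{1/4}$.

### 1.1 Definitions and Notations

A *model* is a list of distributions $\theta_1,\dots,\theta_K$ on $\mathbb R^n$ with means $\mu_i$ and covariances $\Sigma_i\preceq\sigma^2I$. Its *separation* is $\min_{i\ne k}\|\mu_i-\mu_k\|$. A *weight matrix* $\Phi=(\phi^j_i)$ has $M$ rows, each a probability vector of length $K$. It defines the mixtures $D_j=\sum_i\phi^j_i\theta_i$, with means $E_j$. The sample $S_j$ consists of $N$ independent points from $D_j$, and $\hat D_j$ is its empirical distribution. Algorithms know $K$ and $\sigma$.

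The *error* of a subspace $V$ with orthogonal projection $P$ is the quantity bounded in Theorem 1 of [13]:
$$\max_{i,k}\big(\|\mu_i-\mu_k\|-\|P(\mu_i-\mu_k)\|\big).$$
If all the means are within distance $r$ of one translate of $V$, the error is at most $2r$.

*Random weights* are generated as in the experiments of [13]. We draw an $M\times K$ matrix $U$ with independent entries uniform on $[0,1]$, and divide each row by its sum. We write
$$r_*=\sigma K^{1/2}M^{-1/4},\qquad \Delta_*=\max\{\sigma\sqrt{K/M},\ \sqrt{\sigma r_*}\},\qquad \ell=\log(eK/M).$$

Except in Lemma 1 and Theorem 2, we assume that $K$ exceeds an absolute constant and that $\log^2K\le M\le0.99K$. In particular $\ell\le\log K\le\sqrt M$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a vector $u$, we write $\bar u$ for the average of its entries, $u^-$ for its negative part, and $u_J$ for $u$ with the entries outside $J$ set to zero.

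### 1.2 Examples

Consider the setting suggested in [13], where the components are disease sub-types and each sample comes from one hospital. Suppose there are half as many hospitals as sub-types. If each hospital specializes in two sub-types, an error of $O(\sigma)$ is achievable. If each hospital sees all the sub-types in random proportions, the worst-case error is of order $\sigma K^{1/4}$, however many patients are recorded. The weight matrix has the same rank in both cases, so rank does not determine how useful the samples are.

Table 1 summarizes the results. Section 2 gives the lower bounds, and Sections 3 and 4 give the algorithms that match them. All proofs are in the appendix.

| | One sample, equal weights | $M$ random samples | $K/2$ random samples | $K$ random samples (MSP) |
|---|---|---|---|---|
| Optimal error | $K^{1/2}$ | $K^{1/2}M^{-1/4}$ | $K^{1/4}$ | $0$ |
| Separation needed | $K^{1/2}$ | $\max\{(K/M)^{1/2},K^{1/4}M^{-1/8}\}$ | $K^{1/8}$ | $0$ |

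*Table 1: Orders of magnitude in units of $\sigma$, for large samples. The two middle columns are new. The separation for general $M$ is tight up to $O(\sqrt\ell)$, and the other new entries are tight up to constants.*

### 1.3 Comparison to prior art

For one sample, spectral projection was analyzed by Vempala and Wang [16] for spherical Gaussians and by Achlioptas and McSherry [1] for general components. Diakonikolas, Kane, Kongsgaard, Li and Tian [6] cluster uniform mixtures with bounded covariance at the optimal separation $O(\sigma\sqrt K)$, and [7] extends this to unequal variances. These results leave the bound at $\sigma\sqrt K$ when the samples are pooled. Our results, like MSP, concern the projection step and not the labeling of individual points.

The closest lower bound is that of Diakonikolas, Kane and Stewart [8]. They show that the mean of a bounded covariance distribution making up a fraction $\alpha$ of one sample cannot be located better than $\Omega(\sigma/\sqrt\alpha)$ by a list whose length is independent of $n$. As in single-sample bounds of this kind, we hide a mean among many interchangeable directions. Here it must stay hidden in $M$ prescribed mixtures at once, while all the components keep bounded variance and remain separated.

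Later work on several samples, such as decontamination [12] and latent label shift [15], recovers the components themselves. It uses a weight matrix of rank $K$, and so needs $M\ge K$. We know of no earlier bounds on the optimal projection error as a function of $M<K$.

Our tools for random matrices come from high dimensional geometry and compressed sensing. Lemma 4 is a form of Kashin's theorem [11], used as in [14]. Property (R3) below is the robust Kashin–Garnaev–Gluskin inequality [10], and Lemma 3 is a dual certificate for nonnegative sparse recovery [9]. Our spectral algorithm resembles sliced average variance estimation [4]. Lemma 5 is an entropy counterpart of the multifilter of [5, 8], and uses the classical link between entropy contraction and maximal correlation [2].

## 2 Lower bounds for overlapping components

In this section we construct many models that have exactly the same mixtures but need different projections.

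**Definition 1.** A weight matrix *hides a distance $r$ at separation $\Delta$* if, for some pair $i\neq k$ and every $n\ge2K$, there are $n-K$ models on $\mathbb R^n$ such that:

1. each has separation at least $\Delta$;
2. all have the same mixtures $D_1,\dots,D_M$;
3. their vectors $\mu_i-\mu_k$ are mutually orthogonal and have length at least $r$.

Consider any randomized algorithm that is given $\Phi$ and the exact mixtures and returns a subspace of dimension at most $d$. Its output has the same law on all these models. The squared projections of orthonormal vectors sum to at most $d$, so on one of the models
$$\mathbb E\|P(\mu_i-\mu_k)\|^2\le\frac{2d}{n}\|\mu_i-\mu_k\|^2. \tag{1}$$
Thus the expected error is at least $r/2$ whenever $d\le n/8$. If $d=o(n)$, the projection keeps a vanishing fraction of this distance.

The construction starts from a vector $a$ with $\Phi a=0$. Adding $a_k$ times a fixed signed measure to each $\theta_k$ changes no mixture. If $a_1=1$ and the other entries are at most $p$ in absolute value, we can move almost all of the first component while moving only mass $p$ in each of the others. The variance bound allows a move of length about $\sigma/\sqrt p$. The next lemma performs this move inside a base model, which supplies the separation between the other means.

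**Lemma 1.** Let $0<p\le1/4$. Let $\eta_1=\eta_2,\eta_3,\dots,\eta_K$ be finitely supported distributions on $\mathbb R^K$ with covariances at most $I$. Suppose that every pair of their means, other than the first two, is at distance at least $\Delta_0$. Call a point $y$ *good* if there is $a(y)\in\ker\Phi$ with
$$a_1(y)=\eta_1(y),\qquad |a_k(y)|\le p\,\eta_k(y)\quad(k\ge2).$$
If the good points have $\eta_1$-mass at least $1-p$, then $\Phi$ hides the distance $r=\sigma/(5\sqrt p)$ at separation $\min\{r,\sigma\Delta_0/2\}$.

For random weights, the kernel contains a vector with $a_1=1$ and all other entries $O(\sqrt M/K)$. This is the source of $r_*$. Two different base models give the two parts of our main lower bound.

**Theorem 1 (Random weights).** With probability at least $1-1/K$, a random weight matrix has both of the following properties.

1. It hides the distance $c\,r_*$ at separation $c\,\sigma\sqrt{K/M}$.
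2. For every $\sigma\le\Delta\le c\sqrt{\sigma r_*}$, it hides the distance $c\,\sigma r_*/\Delta$ at separation $\Delta$.

By (1), every algorithm with $d\le n/8$ has worst-case error $\Omega(r_*)$. Moreover, at separation $c\Delta_*$, no algorithm with $d=o(n)$ preserves all the distances within a constant factor. The samples in these examples do differ from each other: the means $E_1,\dots,E_M$ are almost surely affinely independent.

The same lemma limits every other choice of weights.

**Theorem 2 (Arbitrary weights).** Let $1\le M<K$.

1. Every weight matrix hides the distance $c\,\sigma\sqrt{K/M}$ at separation $0$.
2. There is a weight matrix for which, in every model, a subspace of dimension at most $K-1$ and error at most $2\sigma\sqrt{\lceil K/M\rceil}$ can be computed from the means and covariances of the mixtures.

## 3 Arbitrary means and the Heavy Halfspace Projection (HHP) algorithm

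In this section we attain the error $O(r_*)$ with the target dimension $K-1$ of MSP, without knowing the weights. For $y\in\mathbb R^M$ define the norm
$$\|y\|_*^2=\bar y^{\,2}+\sum_j(y_j-\bar y)^2\ \le\ \|y\|_2^2 .$$
It counts the pooled value once and counts each sample's deviation from it separately.

**Definition 2.** A weight matrix is *regular*, with constant $B\ge1$, if the following hold for all $i$ and all $u\in\mathbb R^K$:

- (R1) $\ \frac1{4K}\le\frac1M\sum_j\phi_i^j\le\frac4K$.
- (R2) $\ \|\Phi u\|_*\le B\|u\|_2/\sqrt K$.
- (R3) $\ \|u\|_2\le B\sqrt{\ell/M}\,\|u\|_1+B\frac K{\sqrt M}\|\Phi u\|_*$.

**Lemma 2.** For an absolute constant $B$, random weights are regular with probability at least $1-1/K$.

We fix this $B$. For a set $H$, write $D(H)=(D_j(H))_j$, and define $\hat D(H)$ likewise. A halfspace at distance $r$ from all the means receives mass at most $\sigma^2/r^2$ from each component, so $\|D(H)\|_*\le B\sigma^2/r^2$. One whole component contributes a vector of norm about $\sqrt M/K$ or more. The two cases can be told apart once $r$ is a large multiple of $r_*$.

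> **Algorithm 1: Heavy Halfspace Projection (HHP)**
>
> **Inputs:** Samples $S_1,\dots,S_M$.
>
> **Outputs:** A subspace of dimension at most $K-1$.
>
> **Algorithm:**
> 1. Let $\tau=\sqrt M/(48B^2K)$ and $r=\sigma\sqrt{2B/\tau}$.
> 2. Call a halfspace $H$ *heavy* if $\|\hat D(H)\|_*>\tau$.
> 3. Find an affine space $z+V$ of dimension at most $K-1$ whose distance from every heavy halfspace is at most $r$. Return $V$.

**Theorem 3 (HHP Analysis).** Let $\Phi$ be regular and unknown. For every model, each of the following holds with probability at least $1-\delta$.

1. If $N\ge CK^2(n+\log(M/\delta))$, then HHP returns a subspace with error at most $Cr_*$.
2. Given $\rho\ge1$ with $\max_i\|\mu_i\|\le\rho\sigma$, a spectral algorithm returns a subspace of dimension at most $K-1$ with error at most $C\ell^{1/4}r_*$. Its sample size and running time are polynomial in $n,K,\rho$ and $\log(1/\delta)$.

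Part 1 and Theorem 1 determine the optimal error up to a constant. We do not know how to perform step 3 efficiently. Part 2 shows that efficiency costs at most a factor $O(\ell^{1/4})$, which is constant when $M=\Omega(K)$.

## 4 Separated means and the Candidate Packing (CP) algorithm

In this section we show that separation $\Delta_*$ is nearly sufficient, although it is much smaller than $r_*$. We take $\sigma=1$ in describing the algorithm.

At separation $\Delta$, a typical point can be confused with only about $K/\Delta^2$ components. When this number is well below $M$, a linear combination of the mixtures cancels all of these components except the one we seek. We use a different combination at each point. What remains is the desired component together with the tails of the others, and the tails are damped by a factor of about $\sqrt{\ell/M}$. Put
$$s=\frac{M}{(34B)^2\ell},\qquad\gamma=34B\sqrt{\ell/M}.$$

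**Lemma 3.** Let $\Phi$ be regular. For every $i$ and every $J\subseteq\{1,\dots,K\}$ with $|J|\le s$, there is $\lambda^{i,J}\in\mathbb R^M$ with $\|\lambda^{i,J}\|_2\le10BK$ and
$$\mathbb I_{k=i}\le(\Phi^\top\lambda^{i,J})_k\le\mathbb I_{k=i}+\gamma\,\mathbb I_{k\notin J}\qquad\text{for all }k.$$

Fix one such vector for each pair $(i,J)$. The algorithm does not know which components to cancel at a given point, so it tries every rule defined by halfspaces.

**Definition 3.** A *test* consists of sets $H_1,\dots,H_K$, each a halfspace or all of $\mathbb R^n$, and an intersection $A$ of at most $K$ halfspaces. Let $J(x)=\{k:x\in H_k\}$. The *region* of the test and its *capacity* for $i$ are
$$R=\{x\in A:|J(x)|\le s\},\qquad \operatorname{cap}_i=\sum_j\int_R\lambda_j^{i,J(x)}\,d\hat D_j(x).$$

**Definition 4.** A *candidate* for $i$ is a probability distribution $\eta\le16K\cdot\frac1M\sum_j\hat D_j$, with covariance at most $4I$, such that $\eta(R)\le2\operatorname{cap}_i+3/K$ for every test.

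> **Algorithm 2: Candidate Packing (CP)**
>
> **Inputs:** Samples $S_1,\dots,S_M$, a regular matrix $\Phi$, and a separation $\Delta$.
>
> **Outputs:** A subspace of dimension at most $K^4$.
>
> **Algorithm:**
> 1. Let $m=1+16\gamma K/\Delta^2$, $T=\lceil13m\rceil$ and $r=8\sqrt T$.
> 2. For each $i$, greedily list means of candidates for $i$ that are pairwise more than $r$ apart. Stop when none can be added or the list has $K^3$ points.
> 3. Return the span of all the listed points.

**Theorem 4 (CP Analysis).** Let $\Phi$ be regular, and let the model have separation at least $\Delta\ge C\sigma\sqrt{\ell K/M}$. For $N$ polynomial in $n,K$ and $\log(1/\delta)$, with probability at least $1-\delta$ the error of CP is at most
$$C\big(\sigma+\ell^{1/4}\sigma r_*/\Delta\big).$$
If $\Phi$ is unknown, the same error and sample size are achievable with target dimension $K^{O(KM)}$, which is still independent of $n$.

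For $0<\epsilon<1$, separation $C\epsilon^{-1}\sqrt\ell\,\Delta_*$ therefore suffices to preserve every distance within a factor $1-\epsilon$. This matches Theorem 1 up to $O(\sqrt\ell)$. The error bound itself matches part 2 of Theorem 1 up to $O(\ell^{1/4})$ wherever both apply.

The two theorems also show an abrupt transition. As the separation grows from $c\sigma\sqrt{K/M}$ to $C\sigma\sqrt{\ell K/M}$, the optimal error drops from $\Theta(r_*)$ to $O(\sigma M^{1/4})$.

## 5 Conclusions

Under a variance bound alone, no algorithm can match the vanishing error of MSP on all models with fewer than $K$ samples. A smaller number of samples still improves on pooling by a polynomial factor. We determined this factor for random weights and for the best weights, and located the separation threshold for random weights up to $O(\sqrt\ell)$.

Some questions remain. CP is not computationally efficient, and its target dimension is large, especially with unknown weights. For $0.99K<M<K$ we have not determined the optimal error for random weights. Finally, our bounds are worst-case over the components for a given weight matrix. Components chosen independently of the weights may allow a smaller error.

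## A Supplementary Material

By scaling, we take $\sigma=1$ throughout. Besides standard concentration and VC bounds, we use three published facts.

- **(F1)** If $\xi$ is uniform on $[-\frac12,\frac12]^M$ and $\|\lambda\|_2=1$, then $\langle\lambda,\xi\rangle$ has density at most $\sqrt2$ [3].
- **(F2)** For $h\ge M$, an $M\times h$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C_1\sqrt h$ with probability at least $1-2e^{-h}$. Here $C_1\ge1$ is absolute [17, Theorem 4.4.5].
- **(F3)** Let $A$ be an $m\times K$ matrix with independent centered entries in $[-1,1]$ of variance $1/6$. If $m\ge Ct\log(eK/t)$, then with probability at least $1-2e^{-cm}$, every $u$ with at most $t$ nonzero entries satisfies $c\sqrt m\|u\|_2\le\|Au\|_2\le C\sqrt m\|u\|_2$ [10, Theorem 9.2].

### A.1 Proof of Lemma 1

Set $a(y)=0$ at points that are not good. Let $\nu$ be the law of $b\in\{0,1\}^{n-K}$ with independent Bernoulli$(p)$ entries. For $t=1,\dots,n-K$, let $\theta^{(t)}_k$ give the point $(y,b/\sqrt p)$ the mass
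$$\nu(b)\Big[\eta_k(y)+a_k(y)\Big(\frac{b_t}p-1\Big)\Big].$$
This is nonnegative for $k=1$ because $b_t/p-1\ge-1$, and for $k\ge2$ because $|b_t/p-1|\le1/p$. Summing over $b$ shows that it is a probability distribution with $y$-marginal $\eta_k$. Since $\Phi a(y)=0$, the mixtures do not depend on $t$.

Put $\alpha_k=\sum_ya_k(y)$. Then $1-p\le\alpha_1\le1$, and $|\alpha_k|\le p$ for $k\ge2$. Under $\theta_k^{(t)}$,
$$\Pr[b_t=1]=p+(1-p)\alpha_k .$$
This is at least $1-p$ for $k=1$ and at most $2p$ otherwise. Hence $b_t/\sqrt p$ has variance at most $2$. By Cauchy–Schwarz, $(y,b_t/\sqrt p)$ has covariance at most $3I$. The remaining coordinates have variance at most $1$, and are independent of each other and of $(y,b_t)$. So the whole covariance is at most $3I$.

Since $\eta_1=\eta_2$, the first two means differ only in the coordinate $b_t$. There they differ by
$$\frac{(1-p)(\alpha_1-\alpha_2)}{\sqrt p}\ge\frac3{8\sqrt p}.$$
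Every other pair of means is at distance at least $\Delta_0$ already in the $y$ coordinates. Dividing all the points by $\sqrt3$ gives the required models. ∎

### A.2 Proof of Theorem 1

Write $U_k$ for the $k$th column of $U$, and note that $\ker\Phi=\ker U$. Call a nonempty set $J\subseteq\{2,\dots,K\}$ *flat* if
$$U_1=\sum_{k\in J}w_kU_k\quad\text{for some } w \text{ with }\max_k|w_k|\le C_2\sqrt M/|J|.$$

**Lemma 4.** For a suitable absolute constant $C_2\ge1$, each fixed $J$ with $|J|\ge1.005M$ is flat with probability at least $1-3e^{-|J|}$.

*Proof.* Let $h=|J|$, let $W$ be the submatrix of $U$ with columns in $J$, and let $\Xi$ be $W$ with $1/2$ subtracted from every entry. For a unit vector $\lambda$ we have $W^\top\lambda=\Xi^\top\lambda+t\mathbf1$ for some $|t|\le\sqrt M$.

Fix a unit $\lambda$, a real $t$, and $0<\epsilon<1$. The entries of $\Xi^\top\lambda+t\mathbf1$ are independent. By (F1) and the volume of the $\ell_1$ ball,
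$$\Pr\big[\|\Xi^\top\lambda+t\mathbf 1\|_1\le3\epsilon h\big]\le2^{h/2}\frac{(6\epsilon h)^h}{h!}\le(24\epsilon)^h .$$

Take an $(\epsilon/C_1)$-net of the unit sphere with at most $(3C_1/\epsilon)^M$ points, and an $\epsilon$-net of $[-\sqrt M,\sqrt M]$ with at most $3\sqrt M/\epsilon$ points. The union bound over pairs of net points is at most $C^h\epsilon^{h-M-1}$. Since $h-M-1\ge h/500$, this is at most $e^{-h}$ when $\epsilon$ is a small absolute constant.

On the event in (F2), moving to the nearest net pair changes the $\ell_1$ norm by at most $2\epsilon h$. So with probability at least $1-3e^{-h}$,
$$\|W^\top\lambda\|_1\ge\epsilon h\|\lambda\|_2\qquad\text{for all }\lambda .$$
The left side is the support function of $W[-1,1]^h$, so this set contains the Euclidean ball of radius $\epsilon h$. As $\|U_1\|_2\le\sqrt M$, we can take $C_2=1/\epsilon$. ∎

*Proof of part 2.* By Lemma 4, $\{2,\dots,K\}$ is flat with probability at least $1-3e^{-(K-1)}$. In that case there is $a\in\ker\Phi$ with $a_1=1$ and $|a_k|\le2C_2/r_*^2$ for $k\ge2$. Put $\beta=1/(16\Delta^2)$ and
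$$\eta_1=\eta_2=\delta_0,\qquad\eta_k=\beta\delta_0+(1-\beta)\delta_{4\Delta e_k}\quad(k\ge3).$$
These have covariance at most $I$, and we may take $\Delta_0=2\Delta$. The point $0$ is good with $p=32C_2\Delta^2/r_*^2$. For $\Delta\le c\sqrt{r_*}$ we have $p\le1/4$, and the hidden distance
$$\frac1{5\sqrt p}=\frac{r_*}{5\sqrt{32C_2}\,\Delta}$$
is at least $\Delta$. Lemma 1 gives the claim.

*Proof of part 1.* If $M>K/16$, apply part 2 with $\Delta=1$. Otherwise put $q=4M/K\le1/4$. Let $J$ contain each of $3,\dots,K$ independently with probability $q$.

Since $\mathbb E|J|\ge3M$, Chernoff's bound and Lemma 4 show that $J$ is flat and has size at least $2M$, except with probability $Ce^{-cM}\le K^{-3}$ over $U$ and $J$ together. By Markov's inequality, with probability at least $1-K^{-2}$ over $U$, the exceptional sets $J$ have probability at most $1/K$. Fix such a $U$.

Let $\eta_1=\eta_2$ be the law of $y=\mathbf1_J/\sqrt q$. For $k\ge3$, let $\eta_k$ be this law conditioned on $k\in J$. All these distributions have independent coordinates of variance at most $1$. The mean of $\eta_k$ differs from that of $\eta_1$ by $(1-q)e_k/\sqrt q$, so we may take $\Delta_0=\frac38\sqrt{K/M}$.

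Suppose $J$ is flat with coefficients $w$, and $|J|\ge2M$. Set $a(y)=\eta_1(y)(e_1-w)\in\ker\Phi$, where $w$ is zero outside $J$. For $k\in J$ we have $\eta_k(y)=\eta_1(y)/q$, so
$$|a_k(y)|\le\frac{C_2q}{2\sqrt M}\,\eta_k(y)=p\,\eta_k(y),\qquad p=\frac{2C_2}{r_*^2}.$$
Thus $y$ is good. Since $1/K\le p\le1/4$, Lemma 1 applies and hides the distance $cr_*$. The separation is at least $c\sqrt{K/M}$ because $r_*\ge\sqrt{K/M}$. ∎

### A.3 Proof of Theorem 2

*Part 1.* Suppose first that $K\ge5M$, and put $p=M/(K-M)\le1/4$. We claim that for some $i$ there is $a\in\ker\Phi$ with $a_i=1$ and $|a_k|\le p$ for all $k\ne i$.

If not, each column $\Phi_i$ lies outside the compact convex set $\{\sum_{k\ne i}w_k\Phi_k:|w_k|\le p\}$. A separating hyperplane then gives a vector $u^{(i)}$ in the row space of $\Phi$ with
$$u^{(i)}_i=1,\qquad\sum_{k\ne i}|u^{(i)}_k|<1/p.$$
The matrix with rows $u^{(i)}$ has trace $K$ and rank at most $M$. Each of its eigenvalues has modulus less than $1+1/p=K/M$, so its trace is less than $K$. This contradiction proves the claim. Renumber so that $i=1$, and apply Lemma 1 with every $\eta_k=\delta_0$.

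If $M<K<5M$, choose $a\in\ker\Phi$ with $a_i=\|a\|_\infty=1$ for some $i$. The rows of $\Phi$ are probability vectors, so $a_k\le0$ for some $k$. On $\{\pm1\}^n$ define $\theta_h^{(t)}(b)=2^{-n}(1+a_hb_t)$ for $h=1,\dots,K$. All covariances are at most $I$, all mixtures are uniform, and $\mu_i-\mu_k=(a_i-a_k)e_t$. This hides the distance $1\ge\sqrt{K/(5M)}$.

*Part 2.* Split the components into $M$ nonempty groups of sizes $K_j\le\lceil K/M\rceil$, and let $D_j$ be the uniform mixture of group $j$. Let $V$ be spanned by the differences $E_j-E_1$ and by the top $K_j-1$ eigenvectors of each $\operatorname{Cov}(D_j)$. Then $\dim V\le K-1$.

The matrix $\operatorname{Cov}(D_j)$ is the sum of a matrix of rank at most $K_j-1$ and a matrix bounded by $I$. Hence every unit $v\perp V$ satisfies
$$\frac1{K_j}\sum_{i\text{ in group }j}\langle v,\mu_i-E_j\rangle^2\le v^\top\operatorname{Cov}(D_j)v\le1 .$$
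So every mean is within $\sqrt{\lceil K/M\rceil}$ of $E_1+V$. ∎

### A.4 Proof of Lemma 2

Let $Z$ be the diagonal matrix of row sums of $U$, so that $\Phi=Z^{-1}U$. By Hoeffding's inequality, except with probability $Me^{-K/8}+Ke^{-M/8}$, all row sums lie in $[K/4,K]$ and all column sums are at least $M/4$. This gives (R1).

Let $\Xi$ be $U$ with $1/2$ subtracted from every entry. Then
$$\Phi u=\bar u\mathbf1+Z^{-1}\Xi(u-\bar u\mathbf 1).$$
Since $\|\mathbf1\|_*=1$ and $|\bar u|\le\|u\|_2/\sqrt K$, (F2) gives (R2).

For (R3), pair the rows of $U$, and let $A$ consist of the $\lfloor M/2\rfloor$ differences within the pairs. Its entries are independent, centered and of variance $1/6$. So (F3) applies with $t=\lfloor cM/\ell\rfloor\ge1$.

Split any vector $w$ into blocks $w^0,w^1,\dots$ of $t$ entries, in decreasing order of magnitude. Then $\|w^h\|_2\le\|w^{h-1}\|_1/\sqrt t$ for $h\ge1$, and
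$$c\sqrt M\|w^0\|_2\le\|Aw^0\|_2\le\|Aw\|_2+C\sqrt M\sum_{h\ge1}\|w^h\|_2 .$$
Consequently
$$\|w\|_2\le C\sqrt{\ell/M}\,\|w\|_1+C\|Aw\|_2/\sqrt M. \tag{2}$$

Given $u$, put $y=\Phi u$ and $w=u-\bar y\mathbf1$. Then $Uw=Z(y-\bar y\mathbf1)$, so $\|Aw\|_2\le\sqrt2K\|y\|_*$. By (R1), $\|w\|_1\le5\|u\|_1$. Finally, $\|u\|_2\le\|w\|_2+\sqrt K\|y\|_*$ and $\sqrt K\le K/\sqrt M$. Thus (2) gives (R3).

The failure probabilities sum to less than $1/K$ because $M\ge\log^2K$. ∎

We record a consequence of (R1). The average entry of $\Phi u$ is at least $\frac1{4K}(\|u\|_1-\|u^-\|_1)-\frac4K\|u^-\|_1$. Therefore
$$\|u\|_1\le17\|u^-\|_1+4K\|\Phi u\|_* . \tag{3}$$

### A.5 Proof of the HHP Analysis theorem

*Part 1.* Halfspaces have VC dimension $n+1$. With the stated probability, therefore, $|\hat D_j(H)-D_j(H)|\le\tau/(2\sqrt M)$ for all $j$ and all halfspaces $H$. On this event $\|\hat D(H)-D(H)\|_*\le\tau/2$.

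If $H$ is at distance more than $r$ from the affine span of the means, Chebyshev's inequality gives $\theta_k(H)\le r^{-2}$ for all $k$. By (R2), $\|D(H)\|_*\le B/r^2=\tau/2$, so $H$ is not heavy. Hence step 3 has a solution.

Let $z+V$ be any solution, and suppose that some $\mu_i$ is at distance more than $5r$ from it. Choose a unit $v\perp V$ with $\langle v,\mu_i-z\rangle>5r$. Define
$$H_t=\{x:\langle v,x-z\rangle\ge t\},\qquad J=\{k:\langle v,\mu_k-z\rangle\ge3r\}.$$
For $t>r$ the halfspace $H_t$ is not heavy, so $\|D(H_t)\|_*\le3\tau/2$.

Every $k\in J$ has $\theta_k(H_{2r})\ge1-r^{-2}\ge1/2$. Applying (3) to the nonnegative vector $(\theta_k(H_{2r}))_k$ gives
$$|J|\le12K\tau=\sqrt M/(4B^2).$$

Now let $u_k=\theta_k(H_{4r})$. For $k\notin J$ we have $u_k\le r^{-2}$, so (R2) gives $\|\Phi u_J\|_*\le3\tau/2+\tau/2=2\tau$. By (R3) and $\ell\le\sqrt M$,
$$\|u_J\|_2\le B\sqrt{\ell|J|/M}\,\|u_J\|_2+\frac{2BK\tau}{\sqrt M}\le\frac12\|u_J\|_2+\frac1{24}.$$
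Thus $\|u_J\|_2\le1/12$. But $i\in J$ and $u_i\ge1/2$, a contradiction. The error is therefore at most $10r\le Cr_*$.

*Part 2.* We may assume $n\ge K$. We first describe the algorithm with exact moments. Let $\bar E$ be the average of the $E_j$. Let $Q_j=\mathbb E_{D_j}(x-\bar E)(x-\bar E)^\top$, with average $\bar Q$. Return the span $V$ of the top $K-1$ eigenvectors of
$$G=\bar Q^2+\sum_j(Q_j-\bar Q)^2 .$$
For any orthonormal basis $f_1,\dots,f_n$,
$$v^\top Gv=\sum_a\big\|(f_a^\top Q_jv)_j\big\|_*^2. \tag{4}$$

The vectors $\mu_i-\bar E$ span at most $K-1$ dimensions. If a unit $v$ is orthogonal to all of them, then $Q_jv=\sum_i\phi^j_i\Sigma_iv$. By (4) and (R2),
$$v^\top Gv\le\frac{B^2}K\sum_i\|\Sigma_iv\|^2\le B^2 .$$
So the $K$th largest eigenvalue of $G$ is at most $B^2$.

Now take a unit $v\perp V$, and set $u_i=\mathbb E_{\theta_i}\langle v,x-\bar E\rangle^2\ge0$. Using (4) with $f_1=v$ gives $\|\Phi u\|_*\le B$. By (3), $\|u\|_1\le4BK$. By (R3),
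$$\langle v,\mu_i-\bar E\rangle^2\le\|u\|_2\le CK\sqrt{\ell/M}=C\sqrt\ell\,r_*^2 .$$

With finite samples, first replace every point of norm above $\rho\sqrt{n+\rho^2}$ by the origin. Under $\theta_i$ this happens with probability at most $\rho^{-2}$. The modified point $x'$ therefore satisfies $\mathbb E\langle v,x'-\mu_i\rangle^2\le2$ for every unit $v$. So the modified data come from a bounded model with the same weights, variances at most $2$, and means moved by at most $\sqrt2$.

Hoeffding's inequality, applied to each first and second moment, estimates the matrix $G$ of this model within operator norm $1$ from polynomially many points. Every unit $v$ orthogonal to the top $K-1$ eigenvectors of the estimate then has $v^\top Gv\le4B^2+2$. The argument above applies with different constants. ∎

### A.6 Proof of Lemma 3

For every $u$ we have $\|u^-\|_1\le\sqrt s\|u\|_2+\|u^-_{J^c}\|_1$. Substitute this into (3), and substitute the result into (R3). Since $17B\sqrt{\ell s/M}=1/2$ and $\ell\le M$, rearranging gives
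$$u_i\le\|u\|_2\le\gamma\|u^-_{J^c}\|_1+10BK\|\Phi u\|_2 .$$
The right side is the support function of the compact convex set
$$\{\Phi^\top\lambda-w:\ \|\lambda\|_2\le10BK,\ \ 0\le w_k\le\gamma\,\mathbb I_{k\notin J}\}.$$
Hence this set contains $e_i$, which is the claim. ∎

### A.7 Proof of the CP Analysis theorem

We need a single choice of $H_1,\dots,H_K$ that works for many candidates at once. The following lemma finds many candidates whose mixture still has bounded covariance.

**Lemma 5.** Let $Q,\eta_1,\dots,\eta_L$ be probability distributions on a finite subset of $\mathbb R^n$. Suppose that $\eta_t\le\kappa Q$ and $\operatorname{Cov}(\eta_t)\preceq bI$ for all $t$. Then there is a probability vector $\pi$ with $\max_t\pi_t\le\kappa^2/L$ such that $\eta_\pi=\sum_t\pi_t\eta_t$ has covariance at most $2bI$.

*Proof.* Let $\pi$ maximize the continuous function
$$F(\pi)=-\sum_t\pi_t\log\pi_t+2\sum_x\eta_\pi(x)\log\frac{\eta_\pi(x)}{Q(x)}$$
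on the simplex. The second term is nonnegative, so comparison with the uniform vector gives $F(\pi)\ge\log L$. Discard the indices with $\pi_t=0$ and the points with $\eta_\pi(x)=0$. On the remaining face, $F$ is smooth near $\pi$.

The first order condition says that
$$-\log\pi_t+2\sum_x\eta_t(x)\log\frac{\eta_\pi(x)}{Q(x)}$$
does not depend on $t$. Its $\pi$-average is $F(\pi)$, so it is at least $\log L$. Since $\eta_\pi\le\kappa Q$, we get $\pi_t\le\kappa^2/L$.

Draw $t\sim\pi$ and then $X\sim\eta_t$. Fix a unit vector $v$, and put $Y=\langle v,X-\mathbb EX\rangle$, $h_t=\mathbb E[Y\mid t]$ and $a=\mathbb Eh_t^2$. The direction $(\pi_th_t)_t$ is tangent to the face. The second derivative of $F$ in this direction is nonpositive, that is,
$$-a+2\,\mathbb E\big[\mathbb E[h_t\mid X]^2\big]\le0 .$$
Also $\mathbb EY^2\le a+b$. By Cauchy–Schwarz,
$$a=\mathbb E[h_tY]=\mathbb E\big[\mathbb E[h_t\mid X]\,Y\big]\le\sqrt{(a/2)(a+b)} .$$
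Hence $a\le b$ and $\mathbb EY^2\le2b$. ∎

*Proof of Theorem 4.* The proof has four steps.

**Step 1: the capacities.** With $D_j$ in place of $\hat D_j$, the capacity of a test equals
$$\sum_k\int_R(\Phi^\top\lambda^{i,J(x)})_k\,d\theta_k(x). \tag{5}$$
For fixed $i$ and $j$, the integrand $\lambda_j^{i,J(x)}\mathbb I_{x\in R}$ is bounded by $10BK$. It is a fixed function of the indicators of $2K$ halfspaces. By Sauer's lemma, these integrands have at most $(N+1)^{2K(n+1)}$ restrictions to any $N$ points.

Symmetrization and Hoeffding's inequality therefore show that, for polynomial $N$ and with probability at least $1-\delta/2$, every capacity is within $1/(2K)$ of (5). By Lemma 3, for every $i$ and every test,
$$\theta_i(R)-\frac1K\le\operatorname{cap}_i\le\theta_i(R)+\gamma\sum_k\theta_k(R\setminus H_k)+\frac1K. \tag{6}$$

**Step 2: there is a candidate near each mean.** By Markov's inequality, the ball of radius $\sqrt{2n}$ around $\mu_i$ has $\theta_i$-mass at least $1/2$. Let $\theta'\le2\theta_i$ be $\theta_i$ conditioned on this ball.

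Consider the data points that were drawn from $\theta_i$ and fell in the ball. By (R1), their expected number is at least $MN/(8K)$. Given their indices, they are independent with law $\theta'$. Let $\eta$ be their empirical distribution. For polynomial $N$, with probability at least $1-\delta/2$, the following hold for all $i$:

- There are at least $MN/(16K)$ such points, by Chernoff's bound.
- $\mathbb E_\eta(x-\mu_i)(x-\mu_i)^\top\preceq4I$. This follows from Hoeffding's inequality applied to each entry, since the corresponding matrix for $\theta'$ is at most $2I$.
- $\eta(R)\le\theta'(R)+1/K$ for every test, by the counting argument of Step 1.

By (6), $\eta(R)\le2\operatorname{cap}_i+3/K$. So $\eta$ is a candidate for $i$, and its mean is within distance $2$ of $\mu_i$.

**Step 3: no list reaches $K^3$ points.** Suppose that $\eta_1,\dots,\eta_{K^3}$ are candidates for $i$ whose means are pairwise more than $r$ apart. Apply Lemma 5 with $Q=\frac1M\sum_j\hat D_j$ and $\kappa=16K$. It gives weights $\pi_t\le256/K$ such that $\eta_\pi$ has covariance at most $8I$. Let $z$ be the mean of $\eta_\pi$.

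At most one $k$ has $\|\mu_k-z\|<\Delta/2$. For that $k$, set $H_k=\mathbb R^n$. For every other $k$, let $H_k$ be the halfspace of points closer to $\mu_k$ than to $z$. Its boundary is at distance at least $\Delta/4$ from both points, so
$$\theta_k(H_k^c)\le16/\Delta^2,\qquad\eta_\pi(H_k)\le128/\Delta^2 .$$
Let $R_0=\{x:|J(x)|\le s\}$. Since $s\ge c\log K$ and $\Delta^2\ge C\ell K/M$, Markov's inequality gives
$$\eta_\pi(R_0^c)\le\frac{1+128K/\Delta^2}{s}\le\frac14 .$$

The indices $t$ with $\eta_t(R_0)\ge1/2$ thus have $\pi$-mass at least $1/2$, so there are at least $K/512$ of them. The assumption on $\Delta$ also gives $m\le C\sqrt K$, and hence $T\le K/512$. Choose $T$ of these indices, and let $A_t$ be the open Voronoi cells of the corresponding $T$ means. By Chebyshev's inequality and a union bound, $\eta_t(A_t^c)\le16T/r^2=1/4$.

The tests $(H_1,\dots,H_K;A_t)$ have disjoint regions $R_t=A_t\cap R_0$, and $\eta_t(R_t)\ge1/4$. Summing the candidate inequalities for these tests and using (6),
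$$\frac T4\le2\Big(1+\gamma\sum_k\theta_k(H_k^c)\Big)+\frac{5T}K\le2m+1\le3m .$$
This contradicts $T\ge13m$.

Each list therefore stops because no candidate mean can be added. By Step 2, every $\mu_i$ is within $r+2$ of a listed point. The error is at most
$$2(r+2)\le C\sqrt m\le C\big(1+\ell^{1/4}r_*/\Delta\big).$$

**Step 4: unknown weights.** Partition $[0,1]^{M\times K}$ into cubes of side $K^{-5}$. From each cube that contains a regular matrix, choose one. Run CP with every chosen matrix, and return the span of all the outputs. Its dimension is at most $K^{5KM+4}$.

Consider the run that uses the matrix $\Phi'$ from the cube containing the true $\Phi$. Its vectors $\lambda^{i,J}$ satisfy Lemma 3 for $\Phi'$. Replacing $\Phi$ by $\Phi'$ in (5) changes that expression by at most
$$K\cdot K^{-5}\cdot\sqrt M\cdot10BK\le\frac1{2K}.$$
So (6) still holds for this run, and Steps 2 and 3 apply to it unchanged. Adding the outputs of the other runs only enlarges the subspace, which cannot increase the error. ∎
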